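\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Two-Player Reach-a-Set Games have\\ $\eps$-Equilibria with One Bit of Private Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite two-player stochastic game in which one player has a reachability objective and the other has a reachability, safety, parity or limit-average objective. We show that for every $\eps>0$ there is an $\eps$-Nash equilibrium in which the former player is stationary and the latter uses one bit of private, randomly updated memory. Neither player needs to observe the actions of the other. We also show that the bit cannot be removed, even in turn-based games or in deterministic games. This answers three open questions of Hansen and Raskin.
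\end{abstract}

\section{Introduction}
In a stochastic game, as introduced by Shapley~\cite{Shapley53}, the players repeatedly choose actions that together determine the distribution of the next state. All games in this paper have finitely many states and actions. Beyond the existence of equilibria, one would like to know what a player must remember and observe in order to play them. For discounted payoffs the current state is enough, since Fink~\cite{Fink} proved that stationary Nash equilibria exist. Everett~\cite{Everett} showed that it is also enough for $\eps$-optimal play in zero-sum \emph{recursive games}, where non-zero payoffs occur only in absorbing states.

For non-zero-sum recursive games with two players, Flesch, Thuijsman and Vrieze~\cite{FTV} proved that stationary $\eps$-Nash equilibria exist when there is one non-absorbing state, but not in general. Vieille~\cite{VieilleI,VieilleII} proved that every two-player limit-average game has an $\eps$-Nash equilibrium. He reduced the problem to a class of recursive games in which one player has positive terminal payoffs, and then solved this class. Related proofs are due to Solan~\cite{Solan} for two non-absorbing states and to Simon~\cite{Simon11}. The same class underlies the extension to shift-invariant payoffs by Flesch and Solan~\cite{FS}. In these constructions the players monitor each other's actions and threaten to punish deviations.

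The objectives most basic to verification are to reach a set of states and to stay in one. When all players have safety objectives, Secchi and Sudderth~\cite{SS} constructed Nash equilibria that only remember who has already lost. Hansen and Raskin~\cite{HR} showed that a stationary Nash equilibrium need not exist. When all players have reachability objectives the game is called a \emph{reach-a-set game}. Here stationary $\eps$-Nash equilibria were claimed by Chatterjee, Majumdar and Jurdzi\'nski~\cite{CMJ}, but an example of Simon~\cite{Simon06} yields a two-player game without them (cf.~\cite{HR}). They do exist under a weaker notion of deviation, as shown by Bouyer, Markey and Stan~\cite{BMS}. Alluwaym, Main and Schewe~\cite{AMS} recently obtained stationary Nash equilibria for any mixture of reachability and safety objectives, in games that are both turn-based and deterministic.

We show that for two players a single bit can replace all monitoring and punishment. To state this, let $S$ be the set of states, $A$ and $B$ the actions of Player~1 and Player~2, and $p(t\mid s,a,b)$ the law of motion. (Action sets that depend on the state are handled by duplicating actions.) A \emph{terminal payoff} is given by a set $T\subseteq S$ and a function $r\colon T\to\mathbb{R}$. The player receives $r(t)$ for the first state $t\in T$ that is visited, and $0$ if there is none. The states of $T$ need not be absorbing, and the two players may have different sets. A reachability objective is the case $r=1$, and a safety objective is, up to an additive constant, the case $r=-1$. A \emph{limit-average payoff} is the lower limit of the expected averages of rewards that depend on the state and the actions. A \emph{parity objective} assigns integers to the states and asks that the least one seen infinitely often be even.

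A \emph{one-bit strategy} plays one of two stationary strategies according to the value of a private bit. The initial distribution of the bit depends on the initial state. After each round the bit is redrawn, with a probability that depends only on the old bit, the old state, the player's own action and the new state. In an \emph{$\eps$-Nash equilibrium} no player can gain more than $\eps$ by deviating. We allow deviations to depend on the entire history, including the past actions of the opponent.

\begin{theorem}\label{THM:Main}
Consider a finite two-player stochastic game in which Player~2 has a non-negative terminal payoff, and Player~1 has an arbitrary terminal payoff, a limit-average payoff or a parity objective. For every $\eps>0$ there are a one-bit strategy of Player~1 and a stationary strategy of Player~2 that form an $\eps$-Nash equilibrium from every initial state.
\end{theorem}

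These strategies ignore the actions of the opponent, so they remain an $\eps$-Nash equilibrium when each player sees only the states and his own actions. We know of no earlier valid proof of existence in that setting, with any amount of memory, even for two reachability objectives. The theorem also covers Vieille's class of recursive games. Together with~\cite{SS} it gives $\eps$-Nash equilibria with constant memory for every pair of reachability or safety objectives.

Hansen and Raskin~\cite{HR} asked whether two-player turn-based reach-a-set games have stationary Nash equilibria. They also asked whether stationary $\eps$-Nash equilibria exist in games with one reachability and one safety objective, and in deterministic two-player reach-a-set games. All three answers are negative, so in each of these classes one bit is exactly what is needed for $\eps$-Nash equilibria.

\begin{theorem}\label{THM:Examples}
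Each of the following classes contains a two-player game that has no stationary $\eps$-Nash equilibrium for some $\eps>0$:
\begin{enumerate}
\item turn-based games with two reachability objectives;
\item turn-based games with one safety and one reachability objective;
\item deterministic games with two reachability objectives.
\end{enumerate}
\end{theorem}

Several ideas in the proof of Theorem~\ref{THM:Main} have predecessors. From Vieille~\cite{VieilleII} and Solan~\cite{Solan} we take the asymmetric fixed point, in which Player~1 replies optimally while Player~2 plays costly actions with probabilities that are powers of a small number. We lower the values of Player~2 state by state, in the spirit of Simon's state-specific discounting~\cite{Simon11}, and we keep track of promised payoffs as in~\cite{APS}. A private bit, together with a clock, was used for the zero-sum Big Match in~\cite{HIN}. There are two new ingredients. Player~1 realizes the lowered values by privately withholding some of his own optimal actions. Player~2 uses an entropy term that ranks his actions by their cost per \emph{observable} effect.

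Theorem~\ref{THM:Examples} is related to the examples of Boros, Gurvich and Yamangil~\cite{BGY}, which concern exact equilibria that work from all initial states at once. An example for Theorem~\ref{THM:Examples} cannot be both turn-based and deterministic~\cite{HR,AMS}.

\section{The game}
We begin with Theorem~\ref{THM:Examples}, since the example shows the obstacle that the bit must overcome. Fix numbers $0<\ell_1<\ell_2<\ell_3<\ell_4<1$ with
\begin{equation}\label{EQ:Parameters}
(\ell_1+3\ell_3)/4<\ell_2 \qquad\text{and}\qquad \ell_2+\ell_4<2\ell_3 ,
\end{equation}
for instance $(\ell_1,\ell_2,\ell_3,\ell_4)=(1,11,13,14)/16$. The game $\calG$ has four states in which a decision is made. In the table, a pair of numbers means that play ends with these payoffs.
\begin{center}
\begin{tabular}{ccll}
State & Player & First action & Second action\\ \hline
1 & 1 & \emph{continue}: state 2 & \emph{quit}: state 3\\
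2 & 2 & \emph{continue}: state 1 & \emph{quit}: state 4\\
3 & 2 & \emph{stop}: $(\ell_4,\ell_2)$ & \emph{gamble}: $(\ell_1,\ell_3)$ with probability $3/4$, else state 1\\
4 & 1 & \emph{stop}: $(\ell_2,\ell_4)$ & \emph{gamble}: $(\ell_3,\ell_1)$ with probability $3/4$, else state 2
\end{tabular}
\end{center}
Play starts with a random move that leads to each of the four states with positive probability, and may also end the game. Infinite play gives $0$ to Player~2 and a fixed $\omega\in\{0,1\}$ to Player~1. Each payoff pair is realized by a random move to absorbing states in which each player wins or loses. Thus Player~2 has a reachability objective. Player~1 has a reachability objective if $\omega=0$ and a safety objective if $\omega=1$.

\subsection{No stationary $\eps$-Nash equilibrium}\label{SEC:NoStationary}
Suppose that $\calG$ has stationary $\eps$-Nash equilibria for a sequence $\eps\to0$. Because of the initial move, no player can gain more than $o(1)$ from any of the four states. Let $p_i$ be the probability that Player~$i$ quits. We pass to a subsequence on which each $p_i$ is always zero or always positive.

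If $p_1=p_2=0$, Player~2 receives $0$ from state~2, whereas always quitting gives him at least $\ell_1$. So some $p_i$ is positive. All plays considered from now on end with probability~1, so $\omega$ is irrelevant and the players are symmetric.

If $p_2>0$, Player~1 obtains $\ell_3$ from states 1 and~2 by always continuing and gambling. The same holds for Player~2 if $p_1>0$. Every payoff pair in the table has sum at most $\ell_2+\ell_4<2\ell_3$, so $p_1$ and $p_2$ are not both positive. We may therefore assume $p_1=0<p_2$.

Play from state~1 now ends in $(\ell_2,\ell_4)$ or in $(\ell_3,\ell_1)$. Player~1 receives at least $\ell_3-o(1)$, so the payoffs from state~1 tend to $(\ell_3,\ell_1)$. Gambling in state~3 then gives Player~2 only $(3\ell_3+\ell_1)/4+o(1)$, so by~\eqref{EQ:Parameters} he stops with probability $1-o(1)$. But then Player~1 obtains $\ell_4-o(1)$ by quitting in state~1, a contradiction. This proves parts 1 and~2 of Theorem~\ref{THM:Examples}.

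\subsection{A deterministic version}
We now take $\omega=0$ and replace the random moves by simultaneous moves. Win-lose matrix games are used in~\cite{HR} to simulate terminal payoffs. Here we must also simulate random moves that return to the game.

Let $W_1$, $W_2$ and $L$ be absorbing states with payoffs $(1,0)$, $(0,1)$ and $(0,0)$. We use two kinds of \emph{auxiliary states}. In the state $[P,Q]$ both players name a bit, and play moves to $P$ if the bits agree and to $Q$ otherwise. In the state $K$, which is Shapley's $3\times3$ game~\cite{Shapley64}, they name $i,j\in\mathbb{Z}_3$. Play moves to $W_1$ if $j=i$, to $W_2$ if $j=i+1$, and to $L$ otherwise. By playing uniformly, either player can make an auxiliary state \emph{fair}, meaning that its successors are equally likely.

Write $\langle s,t\rangle=[[W_1,s],[t,W_2]]$. For dyadic $v\in(0,1)$ let $J(v)$ be $[J(2v),W_2]$ if $v<1/2$, $[W_1,W_2]$ if $v=1/2$, and $[W_1,J(2v-1)]$ if $v>1/2$. With fair moves $J(v)$ pays $(v,1-v)$. The deterministic game starts in $\langle\langle1,2\rangle,\langle3,4\rangle\rangle$. States 1 and~2 are as before, and the actions in states 3 and~4 lead to the following states.
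\begin{center}
\begin{tabular}{ccc}
State & \emph{stop} & \emph{gamble}\\ \hline
3 & $J(129/256)$ & $\langle1,\langle J(5/16),K\rangle\rangle$\\
4 & $J(127/256)$ & $\langle2,\langle J(11/16),K\rangle\rangle$
\end{tabular}
\end{center}
With fair moves this is the game $\calG$ for $(\ell_1,\ell_2,\ell_3,\ell_4)=(1084,1143,1156,1161)/2304$, and these numbers satisfy~\eqref{EQ:Parameters}.

Let $\underline u_i(s)$ be the payoff that Player~$i$ guarantees from $s$ by quitting, stopping, and making all auxiliary states fair. It is positive at every non-absorbing state. It follows that every state $[P,Q]$ used above satisfies $\underline u_1(P)+\underline u_2(Q)>1$.

Suppose again that there are stationary $\eps$-Nash equilibria with $\eps\to0$. Pass to a subsequence along which the strategies, the probabilities of visiting each state, and the payoffs and best-reply payoffs from each state all converge. Denote the last two limits by $u_i(s)$ and $\bar u_i(s)$. Then $\bar u_i\ge\max(u_i,\underline u_i)$ and $u_1+u_2\le1$. Call a state \emph{relevant} if its limiting probability of being visited is positive. At a relevant state $u_i=\bar u_i$, since a player may begin to deviate on first arriving there.

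We claim that relevant auxiliary states are fair in the limit. If $K$ is relevant, the limiting mixed actions $(x,y)$ are an equilibrium of its matrix game. If $x_i>0$ then $y_i$ is maximal, and if $y_i>0$ then $x_{i-1}$ is maximal. So both are uniform. Next let $s=[P,Q]$ be relevant, and suppose that it moves to $P$ with limiting probability $\mu<1/2$. Then $Q$ is relevant, so $u_1(Q)\le1-\underline u_2(Q)<\underline u_1(P)\le\bar u_1(P)$. Hence
\[
u_1(s)\le\mu\,\bar u_1(P)+(1-\mu)\,u_1(Q)<\tfrac12\bar u_1(P)+\tfrac12u_1(Q)\le\bar u_1(s),
\]
a contradiction. The case $\mu>1/2$ is symmetric.

Now use the same probabilities at states 1 to~4 in $\calG$, and couple the two plays until they first differ. With fair moves the expected number of visits to auxiliary states is bounded by a constant. So the plays separate at a relevant state with probability $o(1)$, and the other states are visited with probability $o(1)$. The payoffs in the two games thus differ by $o(1)$. Every deviation in $\calG$ can be copied in the deterministic game by making all auxiliary states fair. We obtain stationary $o(1)$-Nash equilibria of $\calG$, contradicting Section~\ref{SEC:NoStationary}. This completes the proof of Theorem~\ref{THM:Examples}.

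\section{Equilibria with one bit}
In $\calG$, Player~2 can afford to wait for Player~1 to quit, however small $p_1>0$ is. His best-reply payoff can therefore jump at $p_1=0$. The bit fills in such jumps. When it is set, Player~1 withholds his rare actions until Player~2 has made a costly move. Player~1 is willing to do so because he still uses only actions that are good against the stationary strategy of Player~2.

We now prove Theorem~\ref{THM:Main}. Let $n=|S|$, and let the payoff of Player~2 be given by $T$ and $r$. We may assume that $0\le r\le1$ and $\eps\le1$. For $0<\delta<1/|B|$, let $Y_\delta$ be the set of stationary strategies $y$ of Player~2 with $y_s(b)\ge\delta^2$ for all $s$ and $b$. We write $p(t\mid s,a,y)=\sum_by_s(b)\,p(t\mid s,a,b)$.

\subsection{Replies of Player 1}
The payoff of Player~1 enters the proof only through the following lemma.

\begin{lemma}\label{LEM:Player1}
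For each $\delta$ there are non-empty sets $A_y(s)\subseteq A$, for $y\in Y_\delta$ and $s\in S$, with two properties. The set $\{y: a\in A_y(s)\}$ is closed for all $s$ and $a$. Every strategy of Player~1 that in each state $s$ uses only actions of $A_y(s)$ is an $\eps$-best reply to $y$ from every initial state.
\end{lemma}
\begin{proof}
Against $y$, Player~1 faces a Markov decision process whose possible transitions are the same for all $y\in Y_\delta$.

Consider first a limit-average payoff. For a pure stationary strategy $f$, let $P$ and $q$ be the transition matrix and the expected reward vector under $(f,y)$, and let $P^\infty$ be the Ces\`aro limit of the powers of $P$. The limit-average payoff is $P^\infty q$, and $q=P^\infty q+(I-P)d$ with $d=(I-P+P^\infty)^{-1}q$. So the discounted payoff $\lambda(I-(1-\lambda)P)^{-1}q$ differs from $P^\infty q$ by at most $2\lambda\|d\|_\infty$. Since the zero pattern of $P$ is fixed, $P^\infty$ and $d$ are continuous on the compact set $Y_\delta$. We may thus fix $\lambda>0$ for which the difference is at most $\eps/2$ for all $f$ and $y$.

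Let $A_y(s)$ be the set of maximizers in the Bellman equation of the $\lambda$-discounted problem. The first property follows from the continuity of the discounted value. A pure stationary strategy using only these actions is optimal for the discounted problem. Its limit-average payoff is therefore within $\eps$ of the best pure stationary one. In a finite Markov decision process, both the maximum and the minimum limit-average payoff are attained by pure stationary strategies~\cite[Chapter~9]{Puterman}. The second property follows by applying this to the maximum in the whole process and to the minimum in the process restricted to the sets $A_y(s)$.

A terminal payoff reduces to this case. In the decision process we make the terminal states of Player~1 absorbing, with his terminal payoff as their reward, and give reward $0$ elsewhere.

For a parity objective, let $U$ be the set of states from which Player~1 can win with probability~1. A pure stationary strategy $f$ achieves this on $U$, both $U$ and $f$ can be determined from the possible transitions alone, and the value is the maximal probability of reaching $U$~\cite{CJH}. We take $A_y(s)=\{f(s)\}$ on $U$, and elsewhere the sets for the objective of reaching $U$.
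\end{proof}

\subsection{Replies of Player 2}
Let $Z$ be the compact convex set of pairs $z=(x,w)$, where $x$ is a stationary strategy of Player~1 and $w\in[0,1]^S$ agrees with $r$ on $T$. We think of $w$ as proposed payoffs for Player~2. For $s\notin T$ put
\[
Q_z(s,b)=\sum_{a,t}x_s(a)\,p(t\mid s,a,b)\,w(t),\qquad
M_z(s)=\max_bQ_z(s,b),\qquad
c_z(s,b)=M_z(s)-Q_z(s,b).
\]
We call $c_z(s,b)$ the \emph{cost} of $b$, and we call $b$ \emph{free} at $s$ if its cost is $0$.

After a round Player~1 knows his own action $a$ and the next state $t$. We call $(a,t)$ the \emph{signal}. Under $x$ and $b$ it has probability $x_s(a)\,p(t\mid s,a,b)$. A signal is \emph{usual} at $s$, with respect to $z$, if it has positive probability under some free action. Let $\rho_z(s,b)$ be the probability of an unusual signal under $x$ and $b$.

Let $R_\delta(z)$ be the set of $y\in Y_\delta$ such that, for each $s\notin T$, the distribution $y_s$ maximizes
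\begin{equation}\label{EQ:Entropy}
\sum_by_s(b)\,Q_z(s,b)+\sum_{a,t}x_s(a)\,p(t\mid s,a,y)\log_\delta p(t\mid s,a,y)
\end{equation}
subject to $y_s(b)\ge\delta^2$ for all $b$. Terms of probability zero are omitted, here and below. Since $\delta<1$, the second sum is a positive multiple of the conditional entropy of $t$ given $a$. So \eqref{EQ:Entropy} is concave in $y_s$ and jointly continuous. Hence $R_\delta$ has a closed graph and non-empty convex values.

\begin{lemma}\label{LEM:Limits}
Let $\delta_k\to0$, $z_k\to z=(x,w)$ and $y_k\in R_{\delta_k}(z_k)$. Suppose that all limits $g(s,b)=\lim_k\log_{\delta_k}y_{k,s}(b)\in[0,2]$ exist. Fix $s\notin T$. For every signal that is possible at $s$, the limit $e(a,t)=\lim_k\log_{\delta_k}p(t\mid s,a,y_k)$ exists, and the following hold with respect to $z$.
\begin{enumerate}
\item[(i)] Every usual signal has $e(a,t)=0$.
\item[(ii)] If $g(s,b)<2$ then $c_z(s,b)\le\rho_z(s,b)\,g(s,b)$. In particular, $g(s,b)>0$ unless $b$ is free.
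\item[(iii)] If $\rho_z(s,b)>0$, some unusual signal with $x_s(a)>0$ has $e(a,t)\le c_z(s,b)/\rho_z(s,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constant factors do not affect the limits, so $e(a,t)=\min\{g(s,b): p(t\mid s,a,b)>0\}$. Put
\[
E(b)=\sum_{a,t}x_s(a)\,p(t\mid s,a,b)\,e(a,t)\ge0 .
\]
The derivative of \eqref{EQ:Entropy} with respect to $y_s(b)$, taken at $(\delta_k,z_k,y_k)$, tends to $Q_z(s,b)+E(b)$. At a maximizer, every action with probability above $\delta_k^2$ has the largest derivative. Hence $Q_z(s,b)+E(b)$ is maximal at every $b$ with $g(s,b)<2$.

Some action $b_0$ has $g(s,b_0)=0$, and then $E(b_0)=0$. So the maximum equals $Q_z(s,b_0)\le M_z(s)$. It is also at least $M_z(s)$, because $E\ge0$. We conclude that
\[
E(b)\le c_z(s,b)\quad\text{for all $b$, with equality if }g(s,b)<2 .
\]
For free $b$ this gives (i). By (i), only unusual signals contribute to $E(b)$. They have total probability $\rho_z(s,b)$, and each that occurs under $b$ has $e(a,t)\le g(s,b)$. The equality now gives (ii) and the inequality gives (iii).
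\end{proof}

\subsection{Traps}
Let $\Gamma_z$ be the directed graph on $S$ with an edge from $s\notin T$ to $t$ whenever some signal $(a,t)$ is usual at $s$. Every state outside $T$ has an outgoing edge. A \emph{trap} is a pair $\tau=(z,C)$, with $z=(x,w)\in Z$, such that $C\subseteq S\setminus T$ is a bottom strongly connected component of $\Gamma_z$ and $w=M_z=h$ on $C$ for some constant $h>0$. In a trap Player~2 is offered $h$, but free actions alone never deliver it.

An \emph{exit} of the trap is a pair $(s,b)$ with $s\in C$ and $\rho_z(s,b)>0$. Its \emph{price} is
\[
\kappa(s,b)=c_z(s,b)/\rho_z(s,b).
\]
An exit is not free, so its price is positive. Usual signals lead to $C$, where $w=h$. Hence the conditional expectation of $w(t)$ under $x$ and $b$, given an unusual signal, is $h-\kappa(s,b)$. In particular $\kappa(s,b)\le h\le1$. Let $\Delta$ be the least price of an exit, or $\Delta=h$ if there is no exit, and put
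\[
\eta=\frac{\eps\Delta}{50n^2}.
\]
The next lemma says that, near a trap, the replies of Player~2 explore $C$ and favor its cheapest exits.

\begin{lemma}\label{LEM:Neighborhood}
For every trap $\tau=(z,C)$, $z=(x,w)$, there are an open neighborhood $N_\tau$ of $z$ in $Z$ and a number $\delta_\tau>0$ such that the following hold for all $z'=(x',w')\in N_\tau$, $\delta<\delta_\tau$ and $y\in R_\delta(z')$. Usual signals, exits and prices refer to $z$.
\begin{enumerate}
\item[(a)] $\|w'-w\|_\infty<\eta$, and $x'_s(a)>0$ whenever $x_s(a)>0$.
\item[(b)] $p(t\mid s,a,y)\ge\delta^\eta$ for every $s\in C$ and every signal $(a,t)$ usual at $s$.
\item[(c)] $y_s(b)\le\delta^{\kappa(s,b)-\eta}$ for every exit $(s,b)$.
\item[(d)] If there is an exit, then at some $s\in C$ some unusual signal $(a,t)$ has $x_s(a)>0$ and $p(t\mid s,a,y)\ge\delta^{\Delta+\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
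Otherwise there are $z_k\to z$, $\delta_k\to0$ and $y_k\in R_{\delta_k}(z_k)$ such that for each $k$ one of the statements fails. Pass to a subsequence to which Lemma~\ref{LEM:Limits} applies. For large $k$, statement (a) is clear, (b) follows from (i), and (d) follows from (iii) applied to a cheapest exit. Every exit has $g(s,b)\ge\kappa(s,b)$, by (ii) if $g(s,b)<2$ and by $\kappa(s,b)\le1$ otherwise. So (c) also holds for large $k$, a contradiction.
\end{proof}

\subsection{The fixed point}
Fix $N_\tau$ and $\delta_\tau$ for every trap $\tau$. For $s\notin T$ let $O_s$ be the union of the sets $N_\tau$ over all traps $\tau=(z,C)$ with $s\in C$. This set is open, so there is a continuous function $\pi_s\colon Z\to[0,1]$ that is positive exactly on $O_s$. Note that $\pi_s$ does not depend on $\delta$.

For given $\delta$, consider the correspondence on $Z\times Y_\delta$ that sends $(z,y)$ to the set of all $((x',w'),y')$ such that each $x'_s$ is supported on $A_y(s)$, $y'\in R_\delta(z)$, and
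\[
w'(s)=\max\{0,\,M_z(s)-\pi_s(z)\}\qquad(s\notin T).
\]
It has a closed graph and non-empty convex values, so it has a fixed point by Kakutani's theorem. Choose $\delta_k\to0$ and fixed points $(z_k,y_k)$, $z_k=(x_k,w_k)$, such that $z_k$ converges to some $z^*=(x^*,w^*)$ and Lemma~\ref{LEM:Limits} applies. Write $M^*$ and $c^*$ for $M_{z^*}$ and $c_{z^*}$. By continuity,
\begin{equation}\label{EQ:FixedPoint}
w^*(s)=\max\{0,\,M^*(s)-\pi_s(z^*)\}\qquad(s\notin T).
\end{equation}
Call a trap $\tau$ \emph{active} if $z^*\in N_\tau$. By \eqref{EQ:FixedPoint} we have $w^*(s)\le M^*(s)$, with equality if $s$ lies in no active trap.

\begin{lemma}\label{LEM:Path}
From every state there is a path in $\Gamma_{z^*}$ to the set $F=T\cup\{s: w^*(s)=0\}$.
\end{lemma}
\begin{proof}
Otherwise $\Gamma_{z^*}$ has a bottom strongly connected component $C$ disjoint from $F$. Let $h>0$ be the maximum of $w^*$ on $C$, and let $s\in C$ attain it. Then $h=M^*(s)-\pi_s(z^*)$. For every free $b$, the number $M^*(s)=Q_{z^*}(s,b)$ is an average of values of $w^*$ on $C$, so it is at most $h$. Hence $M^*(s)=h$ and $\pi_s(z^*)=0$, and all successors of $s$ also attain $h$. By strong connectivity, $w^*=M^*=h$ on $C$. So $(z^*,C)$ is itself a trap. This gives $z^*\in O_s$, contradicting $\pi_s(z^*)=0$.
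\end{proof}

\subsection{The strategy}
For each state that lies in an active trap, choose one such trap. This gives a family $\calT$ of at most $n$ active traps. We mark the data of $\tau\in\calT$ by an index, as in $C_\tau$, $x^\tau$, $\rho_\tau$ and $\Delta_\tau$.

For an exit $(s,b)$ of $\tau$, let $v_\tau(s,b)$ be the conditional expectation of $w^*(t)$ under $x^\tau$ and $b$, given that the signal is unusual for $\tau$. Let $m_\tau\ge0$ be the maximum of $v_\tau$ over the exits, or $0$ if there are none. By Lemma~\ref{LEM:Neighborhood}(a),
\begin{equation}\label{EQ:Close}
|v_\tau(s,b)-h_\tau+\kappa_\tau(s,b)|\le\eta_\tau,\qquad
|m_\tau-h_\tau+\Delta_\tau|\le\eta_\tau,\qquad
|w^*(s)-h_\tau|\le\eta_\tau\quad(s\in C_\tau).
\end{equation}
Consequently
\begin{equation}\label{EQ:Gap}
w^*(s)-m_\tau\ \ge\ \Delta_\tau-2\eta_\tau\ \ge\ \tfrac34\Delta_\tau\ \ge\ 2n\eta_\tau\qquad(s\in C_\tau).
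\end{equation}
Order $\calT$ by increasing $m_\tau$, breaking ties arbitrarily. Let $D$ be the union of the sets $C_\tau$. For $s\in D$ let $\tau(s)$ be the first trap containing $s$, and put $m(s)=m_{\tau(s)}$.

We can now define the strategy $\sigma$ of Player~1. With bit~$0$ he plays $x^*$. The bit is $1$ only in states $s\in D$, and he then plays $x^{\tau(s)}_s$. On arrival in a state $t$ he computes a \emph{promise} $u$ as follows.
\begin{itemize}
\item If the previous round was played in $s$ with bit~$1$ and its signal was usual for $\tau(s)$, then $u=m(s)$.
\item In all other cases, including the start of play, $u=w^*(t)$. We call this a \emph{reset}.
\end{itemize}
If $t\notin D$ he sets the bit to $0$. If $t\in D$ he sets it to $1$ with probability
\begin{equation}\label{EQ:Coin}
\frac{M^*(t)-u}{M^*(t)-m(t)} .
\end{equation}

We check that this is a probability. In the first case $t\in C_{\tau(s)}$, so $m(t)\le u<w^*(t)\le M^*(t)$ by the choice of $\tau(t)$ and by~\eqref{EQ:Gap}. At a reset with $t\in D$ we have $m(t)<u\le M^*(t)$. In particular, every reset gives bit~$0$ with positive probability. The promise depends only on the old bit, the old state and the signal, so $\sigma$ is a one-bit strategy.

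By Lemma~\ref{LEM:Neighborhood}(a), $\sigma$ uses only actions in the support of $x^*$. For large $k$ these lie in the support of $x_k$, and hence in the sets $A_{y_k}(s)$. So for large $k$, Lemma~\ref{LEM:Player1} shows that $\sigma$ is an $\eps$-best reply to $y_k$. Theorem~\ref{THM:Main} therefore follows from the two lemmas of the next subsection.

\subsection{Payoff analysis}
Let $s_j$ and $u_j$ be the state and the promise in round $j\ge0$, up to the first visit to $T$. At that visit the promise equals the payoff of Player~2. For $s_j\notin T$ let $V_j=M^*(s_j)$ if the bit is $0$, and $V_j=m(s_j)$ if it is $1$. A round with bit~$1$ in a state $s$ with $\tau(s)=\tau$ is called a \emph{$\tau$-round}.

\begin{lemma}\label{LEM:Upper}
When Player~1 uses $\sigma$, the sequence $u_0,V_0,u_1,V_1,\dots$ is a supermartingale for every strategy of Player~2. No strategy gives Player~2 more than $w^*(s_0)$.
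\end{lemma}
\begin{proof}
We may even let Player~2 see the bit. Before the bit is drawn, $V_j$ has conditional expectation $u_j$. This follows from \eqref{EQ:Coin} if $s_j\in D$, and from $u_j=w^*(s_j)=M^*(s_j)$ otherwise. Suppose that Player~2 then chooses $b$ in the state $s=s_j$. The conditional expectation of $V_j-u_{j+1}$, which we call the \emph{loss} of the round, is
\begin{equation}\label{EQ:Loss}
\begin{cases}
c^*(s,b)&\text{if the bit is }0,\\
\rho_\tau(s,b)\,\bigl(m_\tau-v_\tau(s,b)\bigr)&\text{in a $\tau$-round, if $(s,b)$ is an exit of }\tau,\\
0&\text{in a $\tau$-round otherwise.}
\end{cases}
\end{equation}
All losses are non-negative, which proves the first claim. The promises lie in $[0,1]$, so their limit is at least the payoff of Player~2, also when $T$ is never visited. His expected payoff is thus at most $u_0=w^*(s_0)$.
\end{proof}

\begin{lemma}\label{LEM:Lower}
For all large $k$ and all $s_0$, the profile $(\sigma,y_k)$ gives Player~2 at least $w^*(s_0)-\eps$.
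\end{lemma}
\begin{proof}
For large $k$ we have $z_k\in N_\tau$ and $\delta_k<\delta_\tau$ for all $\tau\in\calT$, so Lemma~\ref{LEM:Neighborhood} applies to $y_k$. Write $\delta=\delta_k$. Asymptotic notation refers to $k\to\infty$, and we note that $\sigma$ does not depend on $k$.

Let $\theta$ be the first $j$ with $s_j\in T$ or $u_j=0$. We consider only the rounds before $\theta$, and divide them into \emph{episodes}, a new one beginning at each reset. A round with bit~$0$ ends its episode. So does a $\tau$-round with a signal unusual for $\tau$, which we call a \emph{$\tau$-release}. Within an episode, $\tau(s_j)$ can only move to earlier traps in the order of $\calT$. Hence the $\tau$-rounds of an episode are consecutive. We call them a \emph{$\tau$-run}.

\medskip\noindent\emph{The number of episodes.}
An episode starts in a state outside $F$. By Lemma~\ref{LEM:Path} there is a path of length at most $n$ in $\Gamma_{z^*}$ from this state to $F$. Each reset gives bit~$0$ with probability bounded away from zero. With bit~$0$, each edge of the path is taken with probability at least $\delta^{o(1)}$, by Lemma~\ref{LEM:Limits}(i). So from the start of any episode, $\theta$ occurs within $n$ rounds with probability at least $\delta^{o(1)}$. The expected number of episodes is therefore at most $\delta^{-o(1)}$, and the same bound holds for the rounds with bit~$0$.

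\medskip\noindent\emph{The length of a run.}
If $\tau$ has no exit, the promise after a $\tau$-round is $m_\tau=0$, so a $\tau$-run has length one. Otherwise consider any $\tau$-round. A sequence of at most $n-1$ usual signals leads within $C_\tau$ to the state given by Lemma~\ref{LEM:Neighborhood}(d), and the unusual signal there ends the run, if it has not ended earlier. By (b) and (d), the run ends within $n$ rounds with probability $\Omega(\delta^{\Delta_\tau+n\eta_\tau})$. So its expected length is $O(\delta^{-\Delta_\tau-n\eta_\tau})$, wherever it starts. Each episode has at most one $\tau$-run, and we obtain
\begin{equation}\label{EQ:Rounds}
\mathbb{E}[\text{number of $\tau$-rounds}]\le\delta^{-\Delta_\tau-n\eta_\tau-o(1)} .
\end{equation}
In particular $\theta$ is finite with probability~1.

\medskip\noindent\emph{The number of releases.}
Consider an episode containing a $\tau$-run. Let $\tau_1,\dots,\tau_l=\tau$, where $l\le n$, be the traps of its runs up to that one, and let $t_i$ be the first state of the $i$th run. For $i<l$, both $t_i$ and $t_{i+1}$ lie in $C_{\tau_i}$, and $m_{\tau_i}\ge m_\tau$. By \eqref{EQ:Close} and \eqref{EQ:Gap},
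\[
w^*(t_{i+1})-w^*(t_i)\le2\eta_{\tau_i}\le\frac{w^*(t_i)-m_{\tau_i}}{n}\le\frac{w^*(t_i)-m_\tau}{n}.
\]
Therefore
\[
\tfrac34\Delta_\tau\le w^*(t_l)-m_\tau\le(1+1/n)^n\bigl(w^*(t_1)-m_\tau\bigr)\le3\bigl(w^*(t_1)-m_\tau\bigr).
\]
So the supermartingale of Lemma~\ref{LEM:Upper} is at least $m_\tau+\Delta_\tau/4$ at the start of the episode, and it equals $m_\tau$ in the $\tau$-run. Between any two $\tau$-runs it thus makes an upcrossing of $[m_\tau,m_\tau+\Delta_\tau/4]$. By Doob's inequality, a non-negative supermartingale makes at most $4m_\tau/\Delta_\tau$ such upcrossings in expectation. A run contains at most one release, so
\begin{equation}\label{EQ:Releases}
\mathbb{E}[\text{number of $\tau$-releases}]\le1+4/\Delta_\tau\le5/\Delta_\tau .
\end{equation}

\medskip\noindent\emph{The total loss.}
The payoff of Player~2 is at least $\mathbb{E}[u_\theta]$. This equals $w^*(s_0)$ minus the expected sum of the losses~\eqref{EQ:Loss} before $\theta$. Each loss is at most~$1$, and positive losses arise in three ways.

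First, Player~2 may use an action with $c^*(s,b)>0$ in a round with bit~$0$. By Lemma~\ref{LEM:Limits}(ii), the probability of this in a given round is at most a fixed positive power of $\delta$. The expected number of rounds with bit~$0$ is at most $\delta^{-o(1)}$, so these losses contribute $o(1)$.

Second, in a $\tau$-round he may use an exit of price at least $\Delta_\tau+(n+2)\eta_\tau$. By Lemma~\ref{LEM:Neighborhood}(c), each such exit has probability at most $\delta^{\Delta_\tau+(n+1)\eta_\tau}$ per round. By \eqref{EQ:Rounds} these losses contribute at most $\delta^{\eta_\tau-o(1)}=o(1)$.

Third, in a $\tau$-round he may use a cheaper exit. Then $m_\tau-v_\tau(s,b)\le(n+4)\eta_\tau\le5n\eta_\tau$ by \eqref{EQ:Close}. The loss is thus at most $5n\eta_\tau$ times the conditional probability $\rho_\tau(s,b)$ of a release in that round. By \eqref{EQ:Releases} these losses contribute at most
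\[
\sum_{\tau\in\calT}5n\eta_\tau\cdot\frac5{\Delta_\tau}\le\frac\eps2 .
\]
The expected total loss is at most $\eps/2+o(1)$ for each of the finitely many initial states. This proves the lemma, and with it Theorem~\ref{THM:Main}.
\end{proof}

\section{Conclusion and Further Problems}
For two-player reach-a-set games, and for games with one reachability and one safety objective, one private bit held by one player is sufficient for $\eps$-Nash equilibria and is in general necessary. No observation of the opponent's actions is required.

Our proof uses that the payoff of Player~2 is non-negative, since otherwise he might prefer to stay in a trap forever. It does not cover recursive games in which both players have terminal payoffs of both signs. Do these have $\eps$-Nash equilibria with memory independent of $\eps$, and do they have any when actions are not observed?

The bit is updated at random and depends on the player's own action. We therefore do not obtain equilibria in the narrower model of~\cite{BMS}, where the mixed action must be a function of the sequence of states alone. It would be interesting to know whether they exist there, and whether deterministic updates suffice with bounded memory. Finally, the neighborhoods $N_\tau$ come from a compactness argument, which gives no bound on the probabilities used. How small must these be, and how hard is it to compute the equilibrium?

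\end{document}
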